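\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calh}{\mathcal H}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{Sharp convergence rates for greedy quadrature with Mat\'ern kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the greedy algorithm that builds a kernel quadrature rule by minimizing the worst-case error one node at a time. Santin, Karvonen and Haasdonk proved the rate $n^{-1/2}$ for all functionals that are bounded in some $L_q$ norm.

For Mat\'ern kernels of smoothness $\nu$ on a Lipschitz domain in $\R^d$ we improve this to $n^{-1/2-\nu/(2d)}$. The bound covers the whole class if $\nu<1$, or if $d=1$ and $\nu\notin\N$. For $1<\nu<2$ it holds in every dimension for functionals supported in the interior of the domain.

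The rate is sharp. It is attained by bounded densities for every selection tolerance below one and, if $\nu<1$, also for the exact selection rule.
\end{abstract}

\section{Introduction}

Given a strictly positive definite kernel $K$ on a compact set $\Omega\subset\R^d$ and a continuous linear functional $L$ on its native space, we want to recover $L(f)$ from the values of $f$ at nodes $X=\{x_i\}_{i=1}^n\subset\Omega$. With optimal weights, the worst-case error is
\[
e(X,L):=\min_{w\in\R^n}\ \sup_{\|f\|\le1}\Big|L(f)-\sum_{i=1}^nw_if(x_i)\Big|.
\]
The greedy algorithm adds at each step the node that reduces this error the most. It is known as sequential Bayesian quadrature \cite{HD}, and it coincides with $f/P$-greedy interpolation \cite{Mueller,WH} of the Riesz representer of $L$. Adapting an argument of \cite{DT}, Santin, Karvonen and Haasdonk \cite{SKH} proved that its error is $O(n^{-1/2})$ for every continuous kernel, provided that for some $1\le q\le\infty$
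\begin{equation}\label{eq:class}
|L(f)|\le c_L\|f\|_{L_q(\Omega)}\quad\text{for all }f.
\end{equation}
Their experiments with a Mat\'ern kernel suggested that this rate is not optimal.

Later work has clarified the situation for other selection rules. Suppose that the native space is a Sobolev space of order $\tau=\nu+d/2$. The scale of $\beta$-greedy algorithms, in which $f/P$-greedy is the endpoint $\beta=\infty$, was analyzed in the uniform norm in \cite{WSH,SWH}. Using the entropy method of \cite{SX,LS}, Karvonen and Santin \cite[Theorem 9]{KS} obtained the quadrature rate $n^{-1/2-\nu/(\beta d)}$ on the class \eqref{eq:class} for $\beta\ge1$. This is optimal for $\beta=1$, but it reduces to $n^{-1/2}$ for the algorithm considered here. They also proved that this algorithm attains the rate $n^{-\tau/d}$ when $L$ is integration against a positive doubling measure whose support satisfies a cone condition \cite[Theorem 23]{KS}.

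In this paper we determine the worst-case rate of the algorithm without any sign or doubling condition. For Mat\'ern kernels with $\nu\notin\N$ on Lipschitz domains we prove
\begin{equation}\label{eq:rate}
e(X_n,L)\le C\,c_L\,n^{-\frac12-\frac{\nu}{2d}}
\end{equation}
in two situations. First, if $\nu<1$ or $d=1$, the bound holds for every $L$ satisfying \eqref{eq:class}. Second, if $1<\nu<2$, it holds in every dimension for those $L$ which are supported in the interior of $\Omega$. We also show that \eqref{eq:rate} cannot be improved, even for $q=1$. In these situations the exact rate is thus the geometric mean of the rate $n^{-1/2}$ of \cite{SKH} and the optimal rate $n^{-\tau/d}$.

The proof counts the steps that reduce the squared error by a given amount. A cube on which the rescaled residual and the rescaled measure are bounded can receive only boundedly many such steps, and we select the cubes as in the adaptive partitions of Birman and Solomyak \cite{BS}. There are two obstacles. The selection rule does not control the residual outside $\Omega$, and for $\nu>1$ it gives little control where the nodes are almost coplanar. The first is overcome by an iteration over scales at the boundary. For the second we map the nodes exactly into a hyperplane and use induction on the dimension.

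The paper is organized as follows. Section \ref{sec:setting} fixes the setting and Section \ref{sec:local} collects local estimates. The two counting arguments are given in Sections \ref{sec:boundary} and \ref{sec:dimension}. Section \ref{sec:rates} derives the convergence rate, and Section \ref{sec:lower} proves its optimality.

\section{Mat\'ern kernels and the greedy algorithm}\label{sec:setting}

Throughout, $\Omega$ is the closure of a bounded Lipschitz domain, $\nu>0$ is not an integer, and
\[
\tau:=\nu+\frac d2,\qquad p:=p_d:=\frac d{d+\nu}.
\]
The Mat\'ern kernel is $K(x,y)=\phi(|x-y|)$, where $\phi(t)$ is the multiple of $t^\nu\mathsf K_\nu(t)$ with $\phi(0)=1$, and $\mathsf K_\nu$ is the modified Bessel function. Other length scales are covered by dilating $\Omega$. On $\calh:=H^\tau(\R^d)$ we use the forms
\[
\ip{f,g}_\kappa:=c_{d,\nu}\int(\kappa^2+|\xi|^2)^\tau\hat f(\xi)\overline{\hat g(\xi)}\,d\xi,\qquad 0\le\kappa\le1,
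\]
and we write $\|f\|^2:=\ip{f,f}_1$ and $[f]^2:=\ip{f,f}_0$. The factor $c_{d,\nu}$ is chosen so that for $\kappa>0$ the reproducing kernel is $\kappa^{-2\nu}\phi(\kappa|x-y|)$, in every dimension. The native space on $\Omega$ consists of the restrictions of $\calh$, with the minimal extension norm \cite[Chapter 10]{Wendland}, so we may work in $\calh$.

By the Hahn--Banach and Riesz theorems, a functional satisfying \eqref{eq:class} has the form $L(f)=\int f\,d\mu$, where $\mu$ is a signed measure on $\Omega$ of total variation $\|\mu\|\le c_L|\Omega|^{1/q}$. Its representer is $v_L=\int K(\cdot,y)\,d\mu(y)$. For a finite set $X\subset\Omega$, the residual $r_X$ is the orthogonal projection of $v_L$ onto $\{f\in\calh:f|_X=0\}$, and the power function is
\[
P_X(x):=\sup\{|f(x)|:f|_X=0,\ \|f\|\le1\}\le1.
\]
We have (see \cite{SKH})
\begin{equation}\label{eq:residual}
e(X,L)=\|r_X\|,\qquad \ip{r_X,f}_1=\int f\,d\mu\quad\text{if }f|_X=0,
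\end{equation}
and adding a node $x$ reduces $\|r_X\|^2$ by $r_X(x)^2/P_X(x)^2$. As usual we allow a tolerance, since this quotient need not attain its supremum.

\begin{definition}[Greedy algorithm]
Let $0<\gamma\le1$, $X_0:=\emptyset$, $r_k:=r_{X_k}$ and $P_k:=P_{X_k}$. A run with tolerance $\gamma$ sets $X_{k+1}:=X_k\cup\{x_{k+1}\}$, where $x_{k+1}\in\Omega\setminus X_k$ satisfies
\[
g_k:=\frac{|r_k(x_{k+1})|}{P_k(x_{k+1})}\ge\gamma\sup_{x\in\Omega\setminus X_k}\frac{|r_k(x)|}{P_k(x)}.
\]
The exact rule is the case $\gamma=1$.
\end{definition}

We want to count the steps with $\eta\le g_k<2\eta$. Dividing $\mu$ by $\eta$, we may take $\eta=1$, and we set
\[
J:=\{k:1\le g_k<2\},\qquad B:=\|\mu\|.
\]
Since $\sum_kg_k^2\le\|v_L\|^2\le B^2$, the set $J$ is finite, and we may assume $B\ge1$. For $k\in J$, the selection rule and \eqref{eq:residual} give
\begin{equation}\label{eq:greedy}
|r_k|\le\frac2\gamma P_k\ \text{ on }\Omega,\qquad\|r_k\|^2\le\frac{2B}\gamma.
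\end{equation}
The aim of the next three sections is the bound $\#J\le CB^p$.

\section{Local estimates}\label{sec:local}

A cutoff is a function in $C_c^\infty(\R^d)$ with values in $[0,1]$. For an open set $D$, let $\calh_D$ be the space of functions in $\calh$ that vanish outside $D$. We fix $\tau_-$ with $\max(\tau-\frac12,\frac d2)<\tau_-<\tau$, write $\|\cdot\|_-$ for the $H^{\tau_-}$ norm, and put
\[
w(x):=(1+|x|)^{-d-2\tau},\qquad\rho(f):=\int|f|\,w\,dx.
\]
Constants may depend on $d,\nu,\gamma,\Omega$ and on fixed cutoffs and balls. They never depend on $\kappa$, on the nodes or on the measure. We use the following standard facts.
\begin{enumerate}[(F1)]
\item For $f$ supported in a fixed ball, $[f]^2\le\ip{f,f}_\kappa\le\|f\|^2\le C[f]^2$. Moreover $\|f\|_\infty\le C\|f\|_-$, and $\|f\|_-\le\varepsilon\|f\|+C\varepsilon^{-l}\|f\|_{L_1}$ for $0<\varepsilon<1$ and a fixed $l$.
\item The derivatives of order $\lfloor\nu\rfloor$ of $f\in\calh$ are H\"older continuous with exponent $\nu-\lfloor\nu\rfloor$ and constant $C[f]$. If $Tf$ is the Taylor polynomial of degree $\lfloor\nu\rfloor$ at $0$ and $\chi$ is a cutoff, then $\|\chi(f-Tf)\|\le C[f]$, and hence $\|\chi f\|\le C([f]+\|f\|_\infty)$. This is seen by splitting $f$ at frequency one, since each derivative of order greater than $\nu$ of the low-frequency part is bounded by $C[f]$.
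\item Away from the origin, the convolution kernel of $(\kappa^2-\Delta)^\tau$ is a function bounded by $C|x|^{-d-2\tau}$, by \cite[Chapter VI, \S4]{Stein} and scaling. Thus $|\ip{f,g}_\kappa|\le C\|f\|_{L_1}\rho(g)$ if $f$ is supported in a fixed ball and $g$ vanishes within a fixed distance of $\supp f$.
\end{enumerate}

The next statement is a Caccioppoli inequality, proved by the classical iteration over nested cutoffs (see \cite{Giaquinta}).

\begin{prop}[Localization]\label{prop:cacc}
Let $\chi$ be a cutoff and $\mathcal C_\chi(f,g):=\ip{\chi f,g}_\kappa-\ip{f,\chi g}_\kappa$.
\begin{enumerate}[a)]
\item If a cutoff $\psi$ equals one within distance $\delta$ of $\supp\nabla\chi$, then
\[
|\mathcal C_\chi(f,g)|\le C\big(\|\psi f\|_-+\rho(f)\big)\big(\|\psi g\|_-+\rho(g)\big).
\]
For $\chi$ supported in a fixed ball, $C$ grows at most polynomially in $1/\delta$ and in the norms of finitely many derivatives of $\chi$.
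\item Let $D\supset\supp\chi$ be bounded and open, and let $A\ge0$. If $u\in\calh$ satisfies $|\ip{u,\psi u}_\kappa|\le A^2+A\|\psi u\|$ for all cutoffs $\psi$ supported in $D$, then $\|\chi u\|\le C(A+\rho(u))$.
\end{enumerate}
\end{prop}
\begin{proof}
a) The values of the symbol at $\xi$ and $\xi'$ differ by at most
\[
C(1+|\xi-\xi'|)^{\tau+1/2}(1+|\xi|)^{\tau-1/2}(1+|\xi'|)^{\tau-1/2}.
\]
Young's inequality thus gives $|\mathcal C_\chi(\psi f,\psi g)|\le C\|\psi f\|_-\|\psi g\|_-$. In the remaining terms one argument carries the factor $1-\psi$. There the factor $\chi(x)-\chi(y)$ in the kernel of $\mathcal C_\chi$ vanishes for $|x-y|<\delta$. It also vanishes unless $x$ or $y$ lies in $\supp\chi$. By (F3), the kernel is therefore bounded by $C\delta^{-d-2\tau}w(x)w(y)$.

b) Take cutoffs $\psi_j$ supported in $D$, with derivatives of order $l$ bounded by $C_l2^{jl}$, such that $\psi_0=1$ on $\supp\chi$ and $\psi_{j+1}=1$ within distance $c2^{-j}$ of $\supp\psi_j$. Let $a_j:=\|\psi_ju\|$. By (F1),
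\[
ca_j^2\le\ip{u,\psi_j^2u}_\kappa+\mathcal C_{\psi_j}(u,\psi_ju),
\]
so part a) gives $a_j\le C^{j+1}(A+\rho(u)+\|\psi_{j+1}u\|_-)$. The interpolation inequality in (F1) turns this into
\[
a_j\le\varepsilon a_{j+1}+C_\varepsilon C_0^j(A+\rho(u)),
\]
with $C_0$ independent of $\varepsilon$. Enlarging $C_0$, we also have $a_j\le C_0^{j+1}\|u\|$. Now take $\varepsilon=1/(2C_0)$ and iterate.
\end{proof}

Let $Q_0:=[-\frac12,\frac12)^d$ and $O:=(-1,1)^d$. For a cube $Q=z+hQ_0$ with $h\le1$ we put
\[
f^Q(x):=h^{-\nu}f(z+hx),\qquad w_Q(x):=w((x-z)/h).
\]
Then $\ip{f^Q,g^Q}_{\kappa h}=\ip{f,g}_\kappa$ and $[f^Q]=[f]$. Points and sets are rescaled accordingly, and a measure $m$ by the rule $\int f^Q\,dm^Q=\int f\,dm$. For $Q\subset Q_0$ we have
\begin{equation}\label{eq:tail}
\rho(f^Q)\le h^{-d-\nu}\int_O|f|\,w_Q\,dx+Ch^{d+\nu}\rho(f).
\end{equation}

The following definition retains the properties of greedy steps that survive a reduction of the dimension.

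\begin{definition}[Configuration]
A $\Lambda$-configuration of length $n$ consists of
\begin{itemize}
\item a number $\kappa\in(0,1]$ and a positive measure $m$ on $O$;
\item a seminorm $N(f)=\sum_j|\ell_j(f)|$, where the $\ell_j$ are finitely many functionals on $(\calh_O,[\cdot])$ whose norms have sum at most $\Lambda$;
\item finite sets $Y_1\subset\dots\subset Y_n\subset\R^d$ and points $y_i\in Q_0\setminus Y_i$, with $y_i\in Y_{i+1}$ for $i<n$;
\item functions $u_i\in\calh$ vanishing on $Y_i$,
\end{itemize}
such that all $f\in\calh_O$ vanishing on $Y_i$ satisfy
\begin{align}
|\ip{u_i,f}_\kappa|&\le\int|f|\,dm+N(f),\label{eq:C1}\\
|f(y_i)|&\le\Lambda\,|u_i(y_i)|\,[f].\label{eq:C2}
\end{align}
Its size is $\max\{1,m(O),\rho(u_1),\dots,\rho(u_n)\}$.
\end{definition}

If $Q\subset Q_0$, any set of indices with $y_i\in Q$ gives again a $\Lambda$-configuration after rescaling. Likewise, by \eqref{eq:residual} and (F1), the steps $k\in J$ with $x_{k+1}$ in a cube $Q$ of side $h\le1$ give a $C$-configuration. It has $\kappa=h$, $N=0$, the functions $r_k^Q$, and the measure $|\mu|^Q$ restricted to $O$.

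\begin{prop}[Bounded configurations]\label{prop:bounded}
A $\Lambda$-configuration of size at most $B$ has length at most $C(B,\Lambda)$.
\end{prop}
\begin{proof}
Constants may here depend on $B$ and $\Lambda$. In $(\calh_O,\ip{\cdot,\cdot}_\kappa)$, let $e_i$ be a unit vector that vanishes on $Y_i$ and is orthogonal to all functions vanishing on $Y_i\cup\{y_i\}$. The $e_i$ are orthonormal, $e_i(y_i)\ne0$, and $f(y_i)=\ip{f,e_i}_\kappa e_i(y_i)$ for all $f\in\calh_O$ vanishing on $Y_i$.

Let $\chi$ be a cutoff supported in $O$ and equal to one on $Q_0$. Applying \eqref{eq:C2} to $e_i$, and then \eqref{eq:C1} and both parts of Proposition \ref{prop:cacc}, we get
\[
\Lambda^{-1}\le|\ip{\chi u_i,e_i}_\kappa|\le|\ip{u_i,\chi e_i}_\kappa|+|\mathcal C_\chi(u_i,e_i)|\le C\|e_i\|_-+N(\chi e_i).
\]
By (F1) it follows that $\|e_i\|_{L_2}^2+N(\chi e_i)^2\ge c$. On the other hand, Bessel's inequality gives $\sum_ie_i(x)^2\le C$ and $\sum_iN(\chi e_i)^2\le C$. Summing over $i$ proves the claim.
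\end{proof}

Next consider the dyadic subcubes of finitely many fixed cubes of side at most one. Given a positive measure $m$ of mass at most $B$, we define for such a cube $Q$ of side $h$
\begin{equation}\label{eq:b}
b(Q):=h^\nu\int w_Q\,dm+Bh^{d+\nu}.
\end{equation}
The values of $b$ on a cube and on its dyadic parent are comparable, and $m^Q$ has mass at most $Cb(Q)$ on any fixed ball. The sum of $b(Q)$ over the cubes of side $h$ is at most $CBh^\nu$. Hence
\[
\#\{Q:b(Q)\ge t\}\le C\sum_h\min(h^{-d},Bh^\nu/t)\le C(B/t)^p,
\]
and summation over dyadic values of $t$ gives
\begin{equation}\label{eq:heavy}
\sum_{b(Q)\ge1}b(Q)^\alpha\le C_\alpha B^p\qquad\text{for }0\le\alpha<p.
\end{equation}

Finally, we need an estimate away from the support of $\mu$.

\begin{prop}[Residual away from the support]\label{prop:far}
Let $\mu$ be supported in a compact set $Z\subset\inter\Omega$, and let $\chi$ be a cutoff supported in $\inter\Omega$ and equal to one near $Z$. Then $\|(1-\chi)r_X\|\le C\|r_X\|_{L_\infty(\Omega)}$ for all finite $X\subset\Omega$.
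\end{prop}
\begin{proof}
Write $r:=r_X$, $y:=(1-\chi)r$ and $t:=\|r\|_{L_\infty(\Omega)}$. Let $\psi$ be a cutoff supported in $(\inter\Omega)\setminus Z$ and equal to one near $\supp\nabla\chi$. Proposition \ref{prop:cacc} b) with $A=0$ gives $\|\psi r\|\le C\rho(r)\le C(\|y\|+t)$. Hence $\|\psi r\|_-\le\varepsilon\|y\|+C_\varepsilon t$.

Since $\ip{r,(1-\chi)y}_1=0$, we have $\|y\|^2=-\mathcal C_\chi(r,y)$. Let $\chi_1$ be a cutoff supported in $\inter\Omega$ and equal to one on the supports of $\chi$ and $\psi$. The form $\mathcal C_\chi$ vanishes when both arguments carry the factor $1-\chi_1$, so
\[
\|y\|^2\le|\mathcal C_\chi(\chi_1r,y)|+|\mathcal C_\chi((1-\chi_1)r,\chi_1y)|\le C(\|\psi r\|_-+t)(\|y\|+t).
\]
A small choice of $\varepsilon$ concludes the proof.
\end{proof}

\section{Counting greedy points up to the boundary}\label{sec:boundary}

In this section $\nu<1$ or $d=1$. Let $h_0\le1$ and $\theta\in\{2^{-l}:l\in\N\}$ be small. The cubes of generation $j$ are the cubes of side $h_0\theta^j$ in a dyadic grid that meet $\Omega$, and $b$ is defined with $m=|\mu|$. We set
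\[
J(Q):=\{k\in J:x_{k+1}\in Q,\ \#(X_k\cap Q)>\nu\},\qquad R(Q):=\max_{k\in J(Q)}\rho(r_k^Q),
\]
with $R(Q):=0$ if $J(Q)$ is empty.

If $f\in\calh$ has more than $\nu$ zeros in $Q_0$, then $|f(x)|\le C[f](1+|x|)^\nu$. This follows from (F2), together with Rolle's theorem when $d=1$. Therefore \eqref{eq:greedy} gives
\begin{equation}\label{eq:inside}
|r_k^Q(x)|\le C(1+|x|)^\nu\qquad\text{for }k\in J(Q),\ x\in\Omega^Q.
\end{equation}
To bound $R(Q)$ we also need the values outside $\Omega$. The next proposition shows that their influence decays from one generation to the next. The decay comes from comparing a domain with a slightly deformed copy, an idea used for boundary regularity by Savar\'e \cite{Savare}.

\begin{prop}[Decay at the boundary]\label{prop:decay}
There are $\alpha\in(0,p)$ and $h_0,\theta,C_1>0$ with the following property. For each cube $S$, the cubes $Q\subset S$ of the next generation satisfy
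\[
R(Q)\le\omega_QR(S)+C_1\big(1+\sqrt{b(S)}\big),
\]
with numbers $\omega_Q\ge0$ such that $\sum_Q\omega_Q^{2\alpha}\le1/8$.
\end{prop}
\begin{proof}
We rescale $S$ to $Q_0$ and keep the name $\Omega$. The cubes $Q$ then have side $\theta$ and centers $z_Q$. Let $k\in J(Q)\subset J(S)$, $r:=r_k^S$ and $A:=\rho(r)+\sqrt{b(S)}$. Constants are independent of $\theta$ unless indicated. If $O\subset\Omega$, then \eqref{eq:tail} and \eqref{eq:inside} give the inequality with $\omega_Q=C\theta^{d+\nu}$, and these numbers are summed in Step 4.

Otherwise $O$ meets $\partial\Omega$. If $h_0$ is small, there are orthonormal coordinates in which a set
\[
D=\{|x'|<R_1,\ \varphi(x')<x_d<R_2\}
\]
is disjoint from $\Omega$, contains $3O\setminus\Omega$, and is star-shaped with respect to a ball of radius one. Here $\varphi$ describes $\partial\Omega$, while $R_1$, $R_2$ and the bounds on $\varphi$ and on its Lipschitz constant depend only on the original domain. For $d=1$, the set $D$ is an interval.

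By \eqref{eq:residual} and \eqref{eq:inside}, we have $|\ip{r,\psi r}_\kappa|\le Cb(S)$ for all cutoffs $\psi$ supported in $4O$. Proposition \ref{prop:cacc} b) thus gives $\|\psi r\|\le CA$ for each fixed such $\psi$. Let $\chi$ be a cutoff supported in $3O$ and equal to one on $2O$, and let $\Pi$ be the $\ip{\cdot,\cdot}_\kappa$-orthogonal projection onto $\calh_D$. We estimate $\chi r-\Pi(\chi r)$ and $\Pi(\chi r)$ separately.

\emph{Step 1.} For $f$ supported in a fixed ball and $\varepsilon>0$ we have, uniformly in $\varphi$ and $\kappa$,
\[
\|f-\Pi f\|_{L_1}\le\varepsilon\|f\|+C_\varepsilon\|f\|_{L_\infty(\R^d\setminus D)}.
\]
Suppose not. Then there are $\varphi_j$, $\kappa_j$ and a bounded sequence $f_j$ in $\calh$, whose suprema outside $D_j$ tend to zero, such that $v_j:=f_j-\Pi_jf_j$ has $L_1$ norm one. Along a subsequence, $\kappa_j\to\kappa\in[0,1]$, $\varphi_j\to\varphi$ uniformly, and $v_j\to v$ uniformly and weakly in $\calh$. The limit lies in $\calh_D$ and is $\ip{\cdot,\cdot}_\kappa$-orthogonal to $C_c^\infty(D)$. This space is dense in $\calh_D$, by contraction and mollification. Thus $v=0$, a contradiction.

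With $\varepsilon=\theta^{2(d+\nu)}$ and \eqref{eq:inside} we obtain
\begin{equation}\label{eq:step1}
\|\chi r-\Pi(\chi r)\|_{L_1}\le C\theta^{2(d+\nu)}A+C_\theta.
\end{equation}

\emph{Step 2.} Let $G_x=G(\cdot,x)$ be the reproducing kernel of $\calh_D$, and put $\mathcal G(x):=\|G_x\|_{L_2}$. Since $\chi G_x$ vanishes on $\Omega$, we have $\ip{r,\chi G_x}_\kappa=0$, and so $\Pi(\chi r)(x)=\mathcal C_\chi(r,G_x)$. If $x\in O$, then $\ip{G_x,\psi G_x}_\kappa=0$ for all cutoffs $\psi$ supported in $4O\setminus\overline O$. The two parts of Proposition \ref{prop:cacc} therefore give
\begin{equation}\label{eq:step2}
|\Pi(\chi r)(x)|\le CA\,\mathcal G(x),\qquad x\in O.
\end{equation}
Observe that $\mathcal G$ does not depend on $k$ and vanishes outside $D$.

\emph{Step 3.} Let $\delta(x):=\dist(x,\partial\Omega)$ and $O_t:=\{x\in O\cap D:\delta(x)\le t\}$. We claim that
\begin{equation}\label{eq:layer}
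\int_{O_t}\mathcal G^2\,dx\le Ct^{2\tau+1}.
\end{equation}
It suffices to consider small $t$. On $O_t$, a function $f\in\calh_D$ agrees up to sign with its difference of order $\lceil\tau\rceil$ with step $-Cte_d$. By Plancherel's theorem, $\int_{O_t}f^2\le Ct^{2\tau}[f]^2$.

Take the center of the ball above as origin, and let $\lambda:=1-2t$. The set $\lambda D\subset D$ does not meet $O_t$. Let $\tilde G$ be the reproducing kernel of $\calh_{\lambda D}$. The map $f\mapsto f(\cdot/\lambda)$ from $\calh_D$ to $\calh_{\lambda D}$ has norm at most $\lambda^{-\nu}$, whence $\tilde G(\lambda y,\lambda y)\ge\lambda^{2\nu}G(y,y)$. Consequently
\[
\int[G_y-\tilde G_y]^2\,dy\le\int\big(G(y,y)-\tilde G(y,y)\big)\,dy\le(1-\lambda^{2\tau})\int G(y,y)\,dy\le Ct.
\]
Since $G_y=G_y-\tilde G_y$ on $O_t$ and $G$ is symmetric, \eqref{eq:layer} follows.

\emph{Step 4.} Write $\sigma:=d+\nu$, so that $1<\sigma<2\tau$ and $\sigma p=d$. By \eqref{eq:tail}, \eqref{eq:step1} and \eqref{eq:step2}, the required inequality holds with
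\[
\omega_Q:=C\theta^\sigma+C\tilde\omega_Q,\qquad\tilde\omega_Q:=\theta^{-\sigma}\int_O\mathcal G\,w_Q\,dx.
\]
The first terms contribute at most $C\theta^{2\alpha\sigma-d}$ to $\sum_Q\omega_Q^{2\alpha}$, which tends to zero with $\theta$ if $\alpha>p/2$. For the second terms, the Cauchy--Schwarz inequality gives
\[
\tilde\omega_Q^2\le C\theta^{-2\tau}\int_O\mathcal G(x)^2\big(1+|x-z_Q|/\theta\big)^{-d-2\tau-\sigma}\,dx.
\]
Group the cubes according to $t\le\theta+\delta(z_Q)<2t$, where $t=2^j\theta\le C$. Each group has at most $Ct\theta^{-d}$ members. As these cubes meet $\Omega$, we have $\theta+|x-z_Q|\ge c(t+\delta(x))$ for $x\in O\cap D$. Hence, by \eqref{eq:layer}, the sum over one group satisfies
\[
\sum\tilde\omega_Q^2\le C\theta^\sigma\int_O\mathcal G^2\,(t+\delta)^{-2\tau-\sigma}\,dx\le C\theta^\sigma t^{1-\sigma}.
\]
H\"older's inequality gives
\[
\sum\tilde\omega_Q^{2\alpha}\le C(t\theta^{-d})^{1-\alpha}(\theta^\sigma t^{1-\sigma})^\alpha.
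\]
For $\alpha=p$ the right-hand side is $Ct^{1-d}\theta^{dp}\le C\theta^{1-\nu p}$, and $\nu p<1$ because $\nu(d-1)<d$. For $\alpha$ slightly smaller than $p$ it is still bounded by a positive power of $\theta$. There are $O(\log(1/\theta))$ groups, so it remains to take $\theta$ small.
\end{proof}

\begin{prop}[Counting for $\nu<1$ or $d=1$]\label{prop:countA}
If $\nu<1$ or $d=1$, then $\#J\le CB^p$.
\end{prop}
\begin{proof}
Let $\bar R(Q):=(R(Q)-4C_1)_+$. Since $\omega_Q\le1/2$, Proposition \ref{prop:decay} gives
\[
\bar R(Q)\le\omega_Q\bar R(S)+C_1\sqrt{b(S)}\,\mathbf 1_{\{b(S)\ge1\}}.
\]
Let $\Sigma_j$ be the sum of $\bar R(Q)^{2\alpha}$ over generation $j$. Then $\Sigma_{j+1}\le\frac14\Sigma_j+C\sum b(S)^\alpha$, where the last sum runs over the cubes of generation $j$ with $b(S)\ge1$. Also $\Sigma_0\le CB^\alpha$ by \eqref{eq:greedy}. Thus \eqref{eq:heavy} yields $\sum_j\Sigma_j\le CB^p$.

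Call a cube bad if $\bar R(Q)\ge1$ or $b(Q)\ge1$. We have shown that there are at most $CB^p$ bad cubes, so $\Omega$ is covered by at most $CB^p$ cubes that are not bad. For each of these, $\#J(Q)\le C$ by Proposition \ref{prop:bounded}, and at most $\lceil\nu\rceil$ further steps have $x_{k+1}\in Q$.
\end{proof}

\section{Counting greedy points by reduction of the dimension}\label{sec:dimension}

We now assume $1<\nu<2$. For $d\ge2$ the bound \eqref{eq:inside} is no longer available, since a function with a large gradient and a small seminorm can vanish at many nodes. We will use this very function as a new coordinate, which requires two tools.

\begin{prop}[Change of variables]\label{prop:diffeo}
Let $\Psi=\mathrm{id}+\varphi$ with $\varphi\in\calh^d$ and $\|\varphi\|$ sufficiently small. Then $\Psi$ is a $C^1$ diffeomorphism, $\|f\circ\Psi^{\pm1}\|\le2\|f\|$, and
\[
|\ip{f\circ\Psi,g\circ\Psi}_\kappa-\ip{f,g}_\kappa|\le C\|\varphi\|\,\|f\|\,\|g\|.
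\]
\end{prop}
\begin{proof}
The first claim follows from $\|\nabla\varphi\|_\infty\le C\|\varphi\|$. Since $\tau>d/2+1$, the commutator estimate of Kato and Ponce \cite{KP} gives the standard energy inequality
\[
|\ip{V\cdot\nabla f,f}_1|\le C\|V\|\,\|f\|^2
\]
for smooth $V$ and $f$. The same bound holds for every $\kappa$, because the symbols differ by $O((1+|\xi|)^{2\tau-2})$ and $H^{\tau-1}$ is an algebra.

Let first $\varphi$ and $f$ be smooth and compactly supported. Put $\Psi_t:=\mathrm{id}+t\varphi$, $V_t:=\varphi\circ\Psi_t^{-1}$ and $f_t:=f\circ\Psi_t^{-1}$. Then $\partial_tf_t=-V_t\cdot\nabla f_t$, so
\[
\Big|\frac d{dt}\ip{f_t,f_t}_\kappa\Big|\le C\|V_t\|\,\|f_t\|^2.
\]
Applied with $\kappa=1$ to the components of $\varphi$, this gives $\|V_t\|\le2\|\varphi\|$ for $t\le1$. By Gronwall's inequality we then obtain
\[
\ip{f\circ\Psi^{\pm1},f\circ\Psi^{\pm1}}_\kappa\le\ip{f,f}_\kappa+C\|\varphi\|\,\|f\|^2.
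\]
Both inequalities extend to general $\varphi$ and $f$ by approximation and weak lower semicontinuity. Together they prove the claim for $f=g$, and polarization gives the general case.
\end{proof}

In what follows $d\ge2$ and $\Sigma:=\{x_d=0\}=\R^{d-1}$. Primes denote objects in dimension $d-1$, with the same $\nu$ and $\kappa$. We write $U_t$ for the open ball of radius $t\sqrt d$ about the origin, so that $\overline{O'}\subset U_1$.

\begin{prop}[Extension from a hyperplane]\label{prop:extension}
For $0<\kappa\le1$ there is a linear map $E:\calh'_{O'}\to\calh_{U_2}$ such that
\begin{enumerate}[a)]
\item $Ef=f$ on $\Sigma$ and $\|Ef\|\le C[f]'$;
\item $|Ef(x)|\le\int|f|\,d\pi_x$, with positive measures $\pi_x$ on $\Sigma$ of mass at most one;
\item $|\ip{s|_\Sigma,f}'_\kappa-\ip{s,Ef}_\kappa|\le C\|s\|\,\|f\|_{L_1}$ for $s\in\calh$ supported in a fixed ball.
\end{enumerate}
\end{prop}
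\begin{proof}
The reproducing kernel in dimension $d$ restricts to the one in dimension $d-1$. Hence the minimal extension $\mathcal E$ is isometric for the $\kappa$-norms, and $\ip{s,\mathcal Ef}_\kappa=\ip{s|_\Sigma,f}'_\kappa$. In the Fourier variable $\xi'$, the operator $\mathcal E$ multiplies by the normalized function $t^{\tau-1/2}\mathsf K_{\tau-1/2}(t)$ at $t=|x_d|(\kappa^2+|\xi'|^2)^{1/2}$. For $x_d\ne0$ it is thus the convolution in $x'$ with the Poisson kernel (compare \cite{ST})
\[
\mathcal P(x)=c\,|x_d|^{2\tau-1}\int_0^\infty e^{-\kappa^2t-|x|^2/(4t)}\,t^{-\tau-d/2}\,dt.
\]
This kernel is positive, and its integral in $x'$ is at most one.

Let $Ef:=\zeta\mathcal Ef$, with a cutoff $\zeta$ supported in $U_2$ and equal to one on $U_1$. Then b) holds, and a) follows from (F1) and (F2). Since $2\tau-1\ge\lceil\tau\rceil$, the derivatives of $\mathcal P$ up to order $\lceil\tau\rceil$ are bounded away from the origin, uniformly in $\kappa$. The same derivatives of $(1-\zeta)\mathcal Ef$ are therefore bounded by $C\|f\|_{L_1}$. We get c) by using the Cauchy--Schwarz inequality near the support of $s$, and (F3) away from it.
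\end{proof}

For a $\Lambda$-configuration and $B\ge1$, let $\mathcal W_i$ be the set of functions $a+v$ vanishing on $Y_i$, where $a$ is affine, $|a(0)|+|\nabla a|\le B$ and $\|v\|\le\Lambda$. We call the configuration \emph{$B$-controlled} if its size is at most $B$ and, for every $i$ and $x\in O$, some $f\in\mathcal W_i$ satisfies $f(x)=u_i(x)$. This condition replaces the pointwise bound in \eqref{eq:greedy}.

\begin{prop}[Controlled configurations]\label{prop:controlled}
Let $1<\nu<2$ and $d\ge1$. A $B$-controlled $\Lambda$-configuration in $\R^d$ has length at most $C(\Lambda)B^{p_d}$.
\end{prop}
\begin{proof}
We use induction on $d$, with $p_0:=0$. Constants may depend on $\Lambda$.

\emph{Step 1: stopping cubes.} For dyadic $Q\subset Q_0$ define $b(Q)$ by \eqref{eq:b}, and let
\[
M_i(Q):=\sup_{f\in\mathcal W_i}\big(|f^Q(0)|+|\nabla f^Q(0)|\big).
\]
We have $M_i(Q_0)\le Cb(Q_0)$. By (F2), $M_i(Q)\le C(1+M_i(S))$ for the parent $S$ of $Q$, and $|f^Q(x)|\le M_i(Q)(1+|x|)+C|x|^\nu$ for $f\in\mathcal W_i$. Since the configuration is controlled, \eqref{eq:tail} gives
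\[
\rho(u_i^Q)\le C(1+M_i(Q)+b(Q)).
\]
Assign the index $i$ to the largest dyadic $Q\ni y_i$ for which $b(Q)<b_0$ or $M_i(Q)\ge b(Q)$, where $b_0\ge1$ is a large constant. By maximality, $M_i(Q)\le C(1+b(Q))$. The indices assigned to $Q$ thus form, after rescaling, a configuration of size at most $C(1+b(Q))$.

By \eqref{eq:heavy}, at most $CB^{p_d}$ cubes with $b(Q)<b_0$ receive an index, since each of them is $Q_0$ or has a parent with $b\ge1$. By Proposition \ref{prop:bounded}, each receives at most $C$ indices. We will show that a cube with $b:=b(Q)\ge b_0$ receives at most $Cb^{p_{d-1}}$ indices. As $p_{d-1}<p_d$, the proposition then follows from \eqref{eq:heavy}.

\emph{Step 2: flattening the nodes.} Rescale such a cube to $Q_0$ and keep only its indices. We may assume that there are at least two. Let $i^*$ be the last one, and choose $F\in\mathcal W_{i^*}$ with $|F(0)|+|\nabla F(0)|\ge b/2$. We discard $i^*$. The function $F$ vanishes on all remaining sets $Y_i$ and at all remaining points $y_i\in Q_0$. For large $b_0$, (F2) therefore gives $cb\le|\nabla F|\le Cb$ on $O$. If $d=1$, then $F$ has only one zero in $O$, and we are done.

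Let $d\ge2$. By Proposition \ref{prop:cacc} b), each $u_i$ agrees on $\frac34O$ with a function of norm at most $Cb$. Let $\theta$ be a small constant, to be fixed in Step 4. Constants are independent of $\theta$ unless indicated. Split the indices into at most $C\theta^{-d}$ groups, so that the points $y_i$ of each group lie within distance $\theta/4$ of one of them, say $z$. It suffices to treat one group.

Rescale once more, with center $z$ and factor $\theta$, and rotate so that
\[
\nabla F(0)=Me_d,\qquad cb\,\theta^{1-\nu}\le M\le Cb\,\theta^{1-\nu}.
\]
For small $\theta$, the ball $U_6$ lies in the image of $\frac34O$. Fix a cutoff $\chi$ supported in $U_6$ and equal to one on $U_5$, and define
\[
\tilde F:=\chi\cdot(F-Mx_d),\qquad\Psi(x):=x+M^{-1}\tilde F(x)e_d.
\]
Since $F(0)=0$, (F2) gives $\|\tilde F\|\le C$. For small $\theta$, Proposition \ref{prop:diffeo} applies and $|\Psi(x)-x|\le1$. On $U_5$ we have $\Psi(x)=(x',F(x)/M)$, so $\Psi$ maps the nodes in $U_5$ into $\Sigma$. Set
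\[
Y_i':=\Psi(Y_i\cap U_3)\cap O',\qquad y_i':=\Psi(y_i)\in Q_0'.
\]
These sets and points are nested as required in a configuration.

\emph{Step 3: removing the affine parts.} Let $f=u_i$ or $f\in\mathcal W_i$. In the current coordinates, $|f(0)|\le C_\theta b$ and $|\nabla f(0)|\le CM$. Write
\[
f=a_f+c_fF+s_f,\qquad a_f(x):=Tf(x',0),\quad c_f:=\partial_df(0)/M.
\]
Then $|c_f|\le C$, the coefficients of $a_f$ are at most $C_\theta b$, and $\chi s_f=\chi(f-Tf)-c_f\tilde F$. Since $[\cdot]$ is invariant under rescaling, (F2) gives
\begin{equation}\label{eq:remainders}
\|\chi s_{u_i}\|\le Cb,\qquad\|\chi s_f\|\le C\quad\text{for }f\in\mathcal W_i.
\end{equation}
Put $\tilde s_f:=(\chi s_f)\circ\Psi^{-1}$. The map $\Psi$ does not change $x'$, and $F$ vanishes on $\Psi^{-1}(O')$. Therefore
\begin{equation}\label{eq:trace}
f\circ\Psi^{-1}=a_f+\tilde s_f\quad\text{on }O'.
\end{equation}

Abbreviate the objects belonging to $u_i$ by $a_i,c_i,s_i,\tilde s_i$. We have
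\[
\chi s_i=u_i-(1-\chi)u_i-\chi(a_i+c_iMx_d)-c_i\tilde F.
\]
When tested against $g\in\calh_{U_3}$, the second term contributes at most $C_\theta b\|g\|_{L_1}$ by (F3). So does the third, which is a fixed cutoff times an affine function. Hence \eqref{eq:C1} gives, for $g\in\calh_{U_3}$ vanishing on $Y_i$,
\begin{equation}\label{eq:reduced}
|\ip{\chi s_i,g}_\kappa|\le\int|g|\,dm_1+N_1(g),
\end{equation}
where $m_1:=(m+C_\theta b\,dx)|_{U_3}$ and $N_1(g):=N(g)+C|\ip{\tilde F,g}_\kappa|$. Neither $m_1$ nor $N_1$ depends on $i$, and $m_1$ has mass at most $C_\theta b$.

\emph{Step 4: the configuration in dimension $d-1$.} Let $V_i$ be the space of $f\in\calh'_{O'}$ vanishing on $Y_i'$, and write $f^\sharp:=(Ef)\circ\Psi$. For $f\in V_i$, the function $f^\sharp$ lies in $\calh_{U_3}$, vanishes on $Y_i$, and satisfies $\|f^\sharp\|\le C[f]'$. Thus \eqref{eq:C2} implies
\begin{equation}\label{eq:newgain}
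|f(y_i')|\le C|u_i(y_i)|\,[f]'\qquad\text{for }f\in V_i.
\end{equation}
Define $z_i\in V_i$ by
\[
\ip{z_i,f}'_\kappa=\ip{\tilde s_i,Ef}_\kappa-\ip{\chi s_i,f^\sharp}_\kappa\qquad\text{for all }f\in V_i.
\]
By Proposition \ref{prop:diffeo} and \eqref{eq:remainders}, $\|z_i\|'\le Cb/M\le C\theta^{\nu-1}$. Using \eqref{eq:newgain}, we now fix $\theta$ so small that $|z_i(y_i')|\le\frac12|u_i(y_i)|$, and we set
\[
u_i':=(\chi a_i+\tilde s_i)|_\Sigma-z_i.
\]
By \eqref{eq:trace}, $u_i'$ vanishes on $Y_i'$ and $|u_i'(y_i')|\ge\frac12|u_i(y_i)|$. Hence \eqref{eq:newgain} gives \eqref{eq:C2} in dimension $d-1$. Next, for $f\in V_i$,
\[
\ip{u_i',f}'_\kappa=\ip{(\chi a_i)|_\Sigma,f}'_\kappa+\big(\ip{\tilde s_i|_\Sigma,f}'_\kappa-\ip{\tilde s_i,Ef}_\kappa\big)+\ip{\chi s_i,f^\sharp}_\kappa.
\]
By Proposition \ref{prop:extension} and \eqref{eq:reduced}, this yields \eqref{eq:C1} with
\[
m':=\Big(C_\theta b\,dx'+\int\pi_{\Psi(x)}\,dm_1(x)\Big)\Big|_{O'},\qquad N'(f):=N_1(f^\sharp).
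\]
Both $m'(O')$ and $\rho'(u_i')$ are at most $C_\theta b$.

Finally, given $x'\in O'$, choose $f\in\mathcal W_i$ that agrees with $u_i$ at $\Psi^{-1}(x',0)$. By \eqref{eq:trace}, the function $a_f+(\tilde s_f|_\Sigma-z_i)$ vanishes on $Y_i'$ and agrees with $u_i'$ at $x'$. By \eqref{eq:remainders}, the term in parentheses has norm at most $C$. We have thus built a $C_\theta b$-controlled $C$-configuration in $\R^{d-1}$. By induction its length is at most $C_\theta b^{p_{d-1}}$, as required.
\end{proof}

\begin{prop}[Counting for $1<\nu<2$]\label{prop:countB}
If $1<\nu<2$ and $\mu$ is supported in a compact set $Z\subset\inter\Omega$, then $\#J\le C_ZB^p$.
\end{prop}
\begin{proof}
Cover $\Omega$ by finitely many fixed small cubes $Q$, such that each doubled cube lies in $\Omega$ or misses $Z$. In the first case, the steps in $J$ with $x_{k+1}\in Q$ form a $CB$-controlled $C$-configuration. Indeed, by \eqref{eq:greedy} and the definition of $P_k$, each value of $r_k$ in $\Omega$ is attained by a function of norm at most $2/\gamma$ that vanishes on $X_k$. So Proposition \ref{prop:controlled} applies. In the second case the measure of the configuration is zero, and $r_k$ is bounded by a constant on $\R^d$, by \eqref{eq:greedy} and Proposition \ref{prop:far}. So Proposition \ref{prop:bounded} applies.
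\end{proof}

\section{Convergence for greedy points and Mat\'ern kernels}\label{sec:rates}

We can now prove the main result.

\begin{theorem}[Convergence rates for greedy quadrature]\label{th:upper}
Let $\Omega\subset\R^d$ be the closure of a bounded Lipschitz domain, and let $K$ be the Mat\'ern kernel of smoothness $\nu\notin\N$. Let $L$ satisfy \eqref{eq:class}, with representing measure $\mu$. Assume that
\begin{enumerate}[a)]
\item $\nu<1$ or $d=1$; or
\item $1<\nu<2$ and $\mu$ is supported in a compact set $Z\subset\inter\Omega$.
\end{enumerate}
Then every run of the greedy algorithm with tolerance $\gamma\in(0,1]$ satisfies
\[
e(X_n,L)\le C\|\mu\|\,n^{-\frac12-\frac\nu{2d}}\le Cc_L|\Omega|^{1/q}\,n^{-\frac12-\frac\nu{2d}}\qquad\text{for all }n\in\N.
\]
The constant depends only on $\Omega$, $\nu$, $\gamma$ and, in case b), on $Z$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:countA} or \ref{prop:countB} to the measures $\mu/(2^j\eta)$, $j\ge0$, and sum. This gives
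\[
\#\{k:g_k\ge\eta\}\le C(\|\mu\|/\eta)^p\qquad\text{for all }\eta>0.
\]
Hence some $k<n$ has $g_k\le C\|\mu\|n^{-1/p}$. As in \cite{SKH}, we bound the native norm of the residual by its uniform norm:
\[
e(X_n,L)^2\le\|r_k\|^2=\int r_k\,d\mu\le\|\mu\|\,\|r_k\|_{L_\infty(\Omega)}\le\gamma^{-1}\|\mu\|\,g_k.
\]
Since $1/p=1+\nu/d$, the result follows.
\end{proof}

\begin{rem}[Examples]
For the exponential kernel $e^{-|x-y|}$ the rate is $n^{-1/2-1/(4d)}$. For $\nu=3/2$ in the plane, with interior support, it is $n^{-7/8}$. For $\nu=5/2$ on an interval it is $n^{-7/4}$.
\end{rem}

\section{Optimality of the rate}\label{sec:lower}

The lower bound uses a small oscillation, placed where the algorithm has no nodes. It contributes to the error, but it is too weak to attract a node.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\nu\notin\N$, $d\ge1$ and $0<\gamma<1$. There are $c>0$ and a compact subset of $\inter\Omega$ with the following property. For every $n$ there are a density $\varrho$ supported in this set, with $|\varrho|\le1$, and a run with tolerance $\gamma$ for $L(f)=\int f\varrho\,dx$, such that
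\[
e(X_n,L)\ge c\,n^{-\frac12-\frac\nu{2d}}.
\]
If $\nu<1$, the exact rule is always well defined, and $\varrho$ can be chosen so that this bound holds for every exact run.
\end{theorem}
\begin{proof}
Let $Z\subset\inter\Omega$ be a small closed cube and $L_1(f):=\int_Zf\,dx$. In this proof $r_X$ denotes the residual of $L_1$, and $S_X:=\sup_{\Omega\setminus X}|r_X|/P_X$.

\emph{Step 1.} We first show that
\begin{equation}\label{eq:gainlower}
S_X\ge cn^{-1/p}\qquad\text{whenever }\#X<n.
\end{equation}
The argument uses a level set estimate for the power function of the type introduced in \cite{KS}. Split $Z$ into congruent cubes of side $t$. By (F2), and since sufficiently dense sets are norming for polynomials of degree $\lfloor\nu\rfloor$, we have $P_X\le Ct^\nu$ on each cube that contains no node-free ball of radius $ct$. Suppose that $j$ cubes do contain such a ball. The sum $f$ of one bump of height one in each of these balls satisfies $L_1(f)\ge cjt^d$. Interpolation between integer Sobolev orders gives $\|f\|^2\le Cjt^{-2\nu}$. Thus $\|r_X\|^2\ge cjt^{d+2\tau}$.

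It follows that $|\{x\in Z:P_X(x)>Ct^\nu\}|\le C\|r_X\|^2t^{-2\tau}$, and hence $\int_ZP_X\le C\|r_X\|^{\nu/\tau}$. Taking $t$ of order $n^{-1/d}$, so that half of the cubes contain no node, we also get $\|r_X\|\ge cn^{-\tau/d}$. Now $\|r_X\|^2=\int_Zr_X\le S_X\int_ZP_X$ gives \eqref{eq:gainlower}.

\emph{Step 2.} Let $\mathcal B$ be an open ball whose double $2\mathcal B$ lies in $\Omega$, and let $\varphi\ne0$ be a cutoff supported in $\mathcal B$. Put $u_\lambda(x):=\varphi(x)\cos(\lambda x\cdot e_1)$ and $L_2(f):=\int fu_\lambda\,dx$, and let $v_2$ be the representer of $L_2$. The Fourier transform shows that $\|v_2\|_\infty\le C\lambda^{-2\tau}$. Let $\zeta$ be a cutoff supported in $\frac32\mathcal B$ and equal to one on $\mathcal B$. Away from the diagonal $K$ is smooth with exponentially decaying derivatives, so integration by parts gives $\|(1-\zeta)v_2\|\le C\lambda^{-2\tau}$.

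Suppose that $X$ misses $2\mathcal B$. Then $\zeta v_2$ vanishes on $X$ and $P_X\ge c$ on $\supp\zeta$. Hence the residual of $L_2$ is bounded pointwise by $C\lambda^{-2\tau}P_X$. Given $\varepsilon>0$, take $\lambda^{2\tau}=C_\varepsilon n^{1/p}$ with $C_\varepsilon$ large. By \eqref{eq:gainlower}, this residual is then at most $\varepsilon S_XP_X$ whenever $\#X<n$. On the other hand, testing with $u_\lambda$ shows that every $X$ missing $2\mathcal B$ satisfies
\[
e(X,L_1+L_2)\ge\frac{|L_1(u_\lambda)+\|u_\lambda\|_{L_2}^2|}{\|u_\lambda\|}\ge c\lambda^{-\tau}\ge c_\varepsilon n^{-1/(2p)}.
\]
We take $L:=(L_1+L_2)/2$. It remains to choose $\mathcal B$ so that the nodes avoid $2\mathcal B$.

\emph{Step 3: the case $\gamma<1$.} Fix an infinite run for $L_1$ with tolerance $\gamma'\in(\gamma,1)$. Its nodes are not dense in $\Omega$. Indeed, otherwise $\|P_k\|_{L_\infty(\Omega)}\to0$. With $\chi$ as in Proposition \ref{prop:far}, every $x\in\Omega\setminus(X_k\cup\supp\chi)$ would then satisfy, for large $k$,
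\[
\frac{|r_k(x)|}{P_k(x)}\le\|(1-\chi)r_k\|\le CS_{X_k}\|P_k\|_{L_\infty(\Omega)}<\gamma'S_{X_k}.
\]
Only finitely many nodes would lie outside $\supp\chi$, which contradicts density.

We can thus choose $\mathcal B$ so that the whole run misses $2\mathcal B$. If $\gamma'-\varepsilon\ge\gamma(1+\varepsilon)$, Step 2 shows that its first $n$ nodes are admissible for $L$ with tolerance $\gamma$.

\emph{Step 4: the exact rule for $\nu<1$.} Near $X$ we have $P_X\ge c\dist(\cdot,X)^\nu$, while any residual is $o(\dist(\cdot,X)^\nu)$ by (F2) and the density of smooth functions. The supremum in the selection rule is therefore attained.

Fix a ball $\mathcal B_0\subset\Omega$ with center $z$, disjoint from $2\mathcal B$, and a small $\delta>0$. Take $Z$ centered at $z$ and contained in the ball of radius $\delta$ about $z$. Since $\phi$ is positive and strictly decreasing, we can take $Z$ so small that $v_{L_1}(z)$ exceeds the supremum of $|v_{L_1}|$ outside this ball. For large $\lambda$, the first node of any exact run for $L$ then satisfies $|x_1-z|\le\delta$.

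Let $X\ni x_1$ and $\bar S:=\sup_{\R^d\setminus X}|r_X|/P_X$. Fix $x\notin\mathcal B_0\cup X$. Among the functions vanishing on $X$, let $y$ be the unit vector that represents $f\mapsto f(x)/P_X(x)$. For dyadic $t$ with $C\delta\le t\le c$, let $Q_t:=x_1+tQ_0$, and let $\chi_t$ be the corresponding dilate of a fixed cutoff equal to one near $\overline O$. Then $\chi_t=1$ on $Z$ and $\chi_t(x)=0$, so
\[
r_X(x)/P_X(x)=\ip{r_X,y}_1=\ip{r_X,\chi_ty}_1-\ip{\chi_tr_X,y}_1.
\]
Near $\supp\nabla\chi_t$, both $r_X$ and $y$ satisfy the hypothesis of Proposition \ref{prop:cacc} b) with $A=0$. After rescaling, that proposition and the bound $P_X\le C|\cdot-x_1|^\nu$ give
\[
|r_X(x)|/P_X(x)\le C\rho(r_X^{Q_t})\,\rho(y^{Q_t})\le C\bar S\,\rho(y^{Q_t}).
\]
Let $y_j$ be the part of $y$ at frequencies of order $2^j$. Since $y(x_1)=0$, Bernstein's inequality yields
\[
\rho(y^{Q_t})\le C\sum_{j\in\mathbb Z}[y_j]\,(2^jt)^{-\nu}\min(1,2^jt).
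\]
By Young's inequality, $\sum_t\rho(y^{Q_t})^2\le C[y]^2\le C$. The number of admissible $t$ tends to infinity as $\delta\to0$. For small $\delta$ we conclude that $|r_X|\le\frac14\bar SP_X$ outside $\mathcal B_0$, and in particular $\bar S=S_X$.

Take $\varepsilon=1/4$ in Step 2. As long as $X\subset\mathcal B_0$ and $\#X<n$, the selection quotient for $L_1+L_2$ is at most $S_X/2$ outside $\mathcal B_0$, while its supremum is at least $3S_X/4$. By induction, the first $n$ nodes lie in $\mathcal B_0$.
\end{proof}

\begin{rem}[Comparison with other rates]
The density in Theorem \ref{th:lower} depends on $n$, so optimality is meant uniformly over the class \eqref{eq:class}. The density also changes sign, and there is no conflict with the rate $n^{-\tau/d}$ of \cite{KS} for doubling measures. Since $f$-greedy selection attains $n^{-\tau/d}$ on the whole class \cite{KS}, the locally optimal rule has the worse guarantee of the two.
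\end{rem}

\section{Future work}

Theorem \ref{th:upper} does not cover integer $\nu$. For $d\ge2$ it also leaves out $\nu>2$, and measures reaching the boundary when $1<\nu<2$. For $\nu>2$ the nodes may concentrate near singular algebraic sets instead of hyperplanes, and at the boundary the section of $\Omega$ by a hyperplane need not be a regular domain. We do not know whether the exponent in \eqref{eq:rate} remains valid in these cases. It would also be of interest to extend the lower bound for the exact rule to $\nu>1$.

\end{document}
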